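# Algebraic Characterization of the Reachable Sets of Gradient Descent in Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which parameters of a deep leaky ReLU network can be reached by gradient descent from a given initialization, when the training data may be chosen freely at each step. For every depth, every choice of widths, every step size and every initialization that computes a nonconstant function, the reachable set is an affine space. It is described by one rescaled subalgebra of $\mathbb R^n$ per layer, and a refinement algorithm computes these subalgebras from the initial weights. On this space, training coincides with the training of a narrower network, every parameter of which can be reached exactly in finitely many steps. A weighted cloning of neurons is therefore the only obstruction to reachability.

## I. Introduction

Gradient descent can fail to train a neural network for reasons that have nothing to do with the data. Two neurons with identical incoming and outgoing weights, for example, remain identical forever. Constraints of this kind have been used to explain plateaus [1], the collapse of training onto small subnetworks [2], and the loss of plasticity in continual learning [3]. They also limit what can be achieved by a teacher or an adversary who selects the samples [4], [5].

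There are two tasks in the study of these constraints: *exhibiting* sets that training cannot leave, and *proving that a list of such sets is complete*. For the first, Joudaki et al. [3] show that a partition of the neurons is preserved whenever each block of weights has constant row sums and constant column sums. For the second, Zhao, Luo and Zhang [6] classify the data-independent invariant manifolds of gradient flow for networks with one hidden layer and a generic analytic activation. They point to the determination of all such manifolds in general networks as an open challenge. Their approach needs analytic and reversible dynamics, so it covers neither rectifiers nor finite steps.

In this paper we solve the completeness problem for gradient descent on fully connected leaky ReLU networks of any depth. The only assumption is that the initial network computes a nonconstant function, and we show that the answer can fail without it.

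Rectifier networks have mostly been studied through conservation laws. Gradient flow preserves the balance between the incoming and outgoing weights of each neuron [7], [8], and the resulting level sets can be disconnected [9], [10]. Finite steps break these laws [11], and the question of which laws survive discretization is taken up in [12]. Conservation laws do not decide reachability, however. They miss invariant sets of measure zero, and they miss regions that can be entered but not left.

Our result differs from these in three respects. It gives the reachable set itself, including its degenerate points. It holds at symmetric and otherwise non-generic initializations. Finally, the invariant spaces come in continuous families, which strictly extend the partitions of [3].

Several tools are borrowed. We enlarge a subspace to a rescaled algebra, and factor the associated projection to obtain a smaller model of the same type, as Grigoletto and Ticozzi [13] do for hidden Markov models. Our algorithm is a weighted form of colour refinement [14]. Isolating a neuron at its kink is a standard device in work on identifiability [15]–[17].

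The paper is organized as follows. Section II collects the algebraic facts and Section III states the problem. Section IV constructs the invariant spaces, and Section V gives the algorithm and the main theorem. The proof occupies Sections VI and VII, which control the directions and the norms of the weights respectively. Examples and open questions are in Sections VIII and IX. Two auxiliary lemmas are proved in the appendices.

### A. Basic notation

We write $\wedge$ for the entrywise product, $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Scalar functions and inequalities apply to vectors entrywise. The entrywise inverse $p^{-1}$ is taken on the support of $p$ and is zero elsewhere. For a vector $h$ we set $\bar h=(h,1)$, and for a matrix $J$ we set $\bar J=\operatorname{diag}(J,1)$.

## II. Sublattices and rescaled algebras

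An *algebra* is a subspace of $\mathbb R^n$ closed under $\wedge$. A *sublattice* is a subspace closed under $v\mapsto|v|$, and hence under entrywise maxima and minima. We write $\operatorname{lat}(M)$ for the smallest sublattice containing a subspace $M$, or the columns of a matrix $M$. The next lemma is classical [18]. We state it in terms of rescaled algebras, as in [13].

**Lemma 1.** *Let $p_i$ be the norm of the $i$th row of $M$. Group the nonzero rows into classes of positive multiples of one another, and let $\mathscr A$ be the algebra spanned by the indicator vectors of the classes. Then $\operatorname{lat}(M)=p\wedge\mathscr A$.*

*Proof.* The space $p\wedge\mathscr A$ is a sublattice and contains the columns of $M$. Conversely, let $\rho_1,\dots,\rho_d$ be the distinct normalized nonzero rows. If $d\ge2$, the vector
$$\min_{j\ne i}\max\{0,\,M(\rho_i-\rho_j)\}\in\operatorname{lat}(M)$$
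is a positive multiple of $p$ on class $i$ and vanishes elsewhere. If $d=1$, then $M\rho_1=p$. ∎

Thus every sublattice is the range of a nonnegative matrix $J$ whose columns have unit norm and disjoint supports. The orthogonal projection onto it factors as $JJ^T$, with $J^TJ=I$.

## III. Networks and problem definition

Fix $\alpha\in(0,1)$ and let $\sigma(t)=\max\{t,\alpha t\}$, with the convention $\sigma'(0)=\alpha$. A network with $L\ge1$ hidden layers and widths $n_0,\dots,n_{L+1}$ has parameter $\theta=(\Theta_1,\dots,\Theta_{L+1})\in\mathbb R^P$, where $\Theta_l=[W_l\ b_l]$. It computes
$$h_0=x,\qquad z_l=\Theta_l\bar h_{l-1},\qquad h_l=\sigma(z_l),\qquad f_\theta(x)=z_{L+1}.$$
We call $\theta$ *nonconstant* if $f_\theta$ is. For $\omega\in\mathbb R^{n_{L+1}}$, backpropagation sets
$$\delta_{L+1}=\omega,\qquad g_l=W_{l+1}^T\delta_{l+1},\qquad \delta_l=\sigma'(z_l)\wedge g_l.$$
It returns, as the gradient of $\omega^Tf_\theta(x)$, the vector
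$$X_{x,\omega}(\theta)=\big(\delta_l\bar h_{l-1}^T\big)_{l=1}^{L+1}.$$

Fix a step size $\eta>0$. A step on the squared loss with batch $(x_k,y_k)_{k=1}^m$ is
$$\theta\longmapsto\theta+\frac\eta m\sum_{k=1}^m X_{x_k,\,y_k-f_\theta(x_k)}(\theta).\tag{1}$$

**Problem 1 (Reachability).** *Given $\theta$, find the set $\mathcal R(\theta)$ of parameters obtained from $\theta$ by finitely many steps (1), with an arbitrary batch at each step.*

Since the labels are arbitrary, one step reaches exactly $\theta+G(\theta)$, where
$$G(\theta)=\operatorname{span}\{X_{x,\omega}(\theta):x,\omega\}.$$
Batches of at most $P$ samples suffice.

*Remark 1.* A step with any other step size or differentiable loss also lands in $\theta+G(\theta)$. Hence $\mathcal R(\theta)$ is the smallest set containing $\theta$ that is invariant under gradient descent for all data and losses.

A *pattern* is a tuple $D=(D_1,\dots,D_L)$ of diagonal matrices with diagonal entries in $\{\alpha,1\}$. The pattern *attained* at $x$ is given by $D_l=\operatorname{diag}\sigma'(z_l)$. Replacing $\sigma$ by $D_l$ in layer $l$ gives a linearized network. Its preactivations $z^D_{l,j}$ are linear forms in $\bar x$. We denote its backward signals by $\delta^D_l$ and its input Jacobian by
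$$A^D=W_{L+1}D_LW_L\cdots D_1W_1.$$
All of these are polynomial in $\theta$. The attained pattern is locally constant away from the zeros of the nonzero forms $z^D_{l,j}$, hence on a dense open set of inputs.

For a hidden neuron $i$ of layer $l$, let $r_i(\theta)$ be its row of $\Theta_l$ and $c_i(\theta)$ its column of $W_{l+1}$. Its *balance* is
$$Q_i(\theta)=\|r_i\|^2-\|c_i\|^2.$$
Let $H$ be the number of hidden neurons, and write $Q=(Q_i)\in\mathbb R^H$.

## IV. Preliminary results: invariant chains

A *chain* is a tuple of sublattices $\mathcal V=(V_0,\dots,V_{L+1})$ with $V_l\subseteq\mathbb R^{n_l}$, $V_0=\mathbb R^{n_0}$ and $V_{L+1}=\mathbb R^{n_{L+1}}$. It is *full* if $V_l=\mathbb R^{n_l}$ for every $l$.

**Definition 1.** The parameter $\theta$ is *forward compatible* with $\mathcal V$ if $b_l\in V_l$ and $W_lV_{l-1}\subseteq V_l$ for all $l$. It is *compatible* with $\mathcal V$ if, in addition, $W_l^TV_l\subseteq V_{l-1}$ for all $l$.

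Let $J_l$ be the matrix associated with $V_l$ in Section II, with $J_0$ and $J_{L+1}$ the identity. Define the *reduction* $\check\theta$, a network of widths $d_l=\dim V_l$, and the *injection* $\iota$ by
$$\check\Theta_l=J_l^T\Theta_l\bar J_{l-1},\qquad \iota(M)_l=J_lM_l\bar J_{l-1}^T.$$
Let $T(\mathcal V)$ be the range of $\iota$. The reduction of $\theta+\iota(M)$ is $\check\theta+M$.

**Proposition 1.** *Let $\theta$ be forward compatible with $\mathcal V$.*

1. *Every point of $\theta+T(\mathcal V)$ is forward compatible with $\mathcal V$, and is compatible if $\theta$ is.*
2. *We have $z_l=J_l\check z_l$, $\check\delta_l=J_l^T\delta_l$ and $f_\theta=f_{\check\theta}$.*
3. *If $\delta_l\in V_l$ for all $l$ at a given $(x,\omega)$, then $X_{x,\omega}(\theta)=\iota(X_{x,\omega}(\check\theta))$.*
4. *If $\theta$ is compatible with $\mathcal V$, then $\mathcal R(\theta)=\theta+\iota(\mathcal R(\check\theta)-\check\theta)$.*

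*Proof.* An increment in $T(\mathcal V)$ has columns in $V_l$, and its weight part has rows in $V_{l-1}$. This gives 1.

Positive homogeneity of $\sigma$ gives
$$\sigma(Jz)=J\sigma(z),\qquad \operatorname{diag}\sigma'(Jz)\,J=J\operatorname{diag}\sigma'(z).$$
Together with $\Theta_l\bar J_{l-1}=J_l\check\Theta_l$, these identities give 2 by induction over the layers. Then 3 follows from $\delta_l=J_l\check\delta_l$ and $h_l=J_l\check h_l$.

If $\theta$ is compatible, backward induction shows that $\delta_l\in V_l$ for all $(x,\omega)$. By 1, the same holds throughout $\theta+T(\mathcal V)$, so 3 implies 4. ∎

Both notions of compatibility are preserved by intersections of chains. Hence $\theta$ has a smallest forward compatible chain $\mathcal F(\theta)$ and a smallest compatible chain $\mathcal V(\theta)$.

We call $\theta$ *irreducible* if $\mathcal V(\theta)$ is full, and *simple* if $\mathcal F(\theta)$ is full. By Lemma 1, $\theta$ is simple exactly when its hidden rows are nonzero and no two rows of a hidden layer are positive multiples of each other.

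*Remark 2.* The dimensions of the spaces in $\mathcal F(\theta)$ and $\mathcal V(\theta)$ cannot drop under small perturbations of $\theta$. Indeed, each of their vectors is produced from the biases and from fixed vectors by finitely many linear combinations, absolute values and multiplications by weight matrices (or their transposes, for $\mathcal V$). These expressions are continuous in $\theta$. In particular, simplicity and irreducibility are open conditions.

## V. Solution of the reachability problem

### A. Intuition

The update $\delta_l\bar h_{l-1}^T$ is built from vectors that the network can propagate forward or backward. Propagation applies the weights, their transposes and $\sigma$, and a subspace is closed under $\sigma$ exactly when it is a sublattice. This suggests that $\mathcal V(\theta)$ contains precisely the directions that training can use.

The converse to Proposition 1 is not a rank computation, because $G(\theta)$ is never all of $\mathbb R^P$. Instead, we subtract the gradients on the two sides of a neuron's kink. This moves the row of that neuron and leaves the later layers unchanged. Such moves can only lengthen the row, so the norms require a separate argument.

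### B. Proposed solution

> **Algorithm 1: Reachable space**
>
> **Input:** $\theta$.
> 1. Set $V_0=\mathbb R^{n_0}$, $V_{L+1}=\mathbb R^{n_{L+1}}$ and $V_l=\operatorname{lat}(b_l)$ for $1\le l\le L$.
> 2. For $l=1,\dots,L$, use Lemma 1 to replace $V_l$ by $\operatorname{lat}(V_l+W_lV_{l-1}+W_{l+1}^TV_{l+1})$.
> 3. Repeat step 2 until no space changes.
>
> **Output:** $\mathcal V=(V_l)$ and $\theta+T(\mathcal V)$.

The iterates remain inside every compatible chain, and the last one is compatible. The output is therefore $\mathcal V(\theta)$. Each change increases a dimension, so at most $H+1$ sweeps are made.

**Theorem 1.** *If $f_\theta$ is not constant, then*
$$\mathcal R(\theta)=\theta+T(\mathcal V(\theta)).$$
*In particular, $\mathcal R(\theta)$ has dimension $\sum_l d_l(d_{l-1}+1)$. The reachable functions are exactly those computed by leaky ReLU networks of widths $d_0,\dots,d_{L+1}$.*

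The proof is completed at the end of Section VII.

**Corollary 1.** *Suppose the initial weights have a joint density, and let the biases be arbitrary. Then, almost surely, $\mathcal R(\theta)=\mathbb R^P$.*

*Proof.* Almost surely $A^D\ne0$ for all $D$, so $\theta$ is nonconstant. The space $V_l$ contains $u=W_l\cdots W_1e_1$ and $u'=W_{l+1}^T\cdots W_{L+1}^Te_1$. Almost surely the pairs $(u_i,u_i')$ are nonzero and pairwise non-proportional. By Lemma 1, $\mathcal V(\theta)$ is full. ∎

## VI. Steering the rows

Call an input *regular* for $\theta$ if the attained pattern $D$ is constant near it and $A^D\neq0$. Let $G^\circ(\theta)$ be the span of the gradients at regular inputs. A *regular step* leads from a simple network $\theta$ to a point of $\theta+G^\circ(\theta)$. We restrict attention to these steps because they can be lifted from a reduction in Section VI-B.

### A. Simple networks

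**Proposition 2.** *Let $\theta^0$ be simple and nonconstant. Let $U,C\in\mathbb R^P$, where $U$ has no zero row, and let $\varepsilon,\Lambda_0>0$. Then regular steps lead from $\theta^0$ to a simple network with $Q\ge0$ in the set*
$$\mathcal C=\big\{\theta:\ \Theta_l=\Lambda_lU_l-C_l+E_l,\ \ \Lambda_l\ge\Lambda_0,\ \ \|E_l\|<\varepsilon\ \text{ for all } l\big\}.\tag{2}$$

*Proof.* For $1\le l\le L$, the *$l$th tail* is the network formed by layers $l,\dots,L+1$, with a free input $h\in\mathbb R^{n_{l-1}}$. Form a finite list $\mathcal P$ of polynomials in $\theta$. For every tail and every pattern $D$ of that tail, it contains:

- the entries of $A^D$;
- the entries of the signals $\delta^D$, for $\omega$ in the standard basis;
- the coefficients of the forms $z^D_{m,j}$, and the $2\times2$ minors of all pairs of these forms.

Among the simple nonconstant networks reachable from $\theta^0$ by regular steps, choose one at which the largest number of members of $\mathcal P$ are nonzero. Let $\mathcal M$ be the set of all such reachable networks with the same nonzero members.

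By openness and maximality, small regular steps stay in $\mathcal M$. Consequently, a member of $\mathcal P$ that vanishes at $\theta\in\mathcal M$ vanishes on all of $\theta+G^\circ(\theta)$.

We prove the following statement by induction on $l=0,\dots,L$, writing $z_0=x$.

> **(S$_l$)** Let $\theta\in\mathcal M$ and $u,u'\in\mathbb R^{n_l}$, and fix a tolerance. Regular steps that stay in $\mathcal M$ and do not change the layers after $l$ lead to a network with the following property. Along some path of inputs, $z_l$ starts near $u$, ends near $u'$, and stays near the segment $[u,u']$.

Statement (S$_0$) is trivial. Since $\sigma$ is a homeomorphism, (S$_{l-1}$) lets us present a dense set of inputs to the $l$th tail without changing that tail.

*Step 1: passing to linearized networks.* Assume (S$_{l-1}$), and let $\theta\in\mathcal M$. Let $D$ be a pattern that the $l$th tail attains on an open set, and let $\omega$ be a basis vector with $\omega^TA^D\ne0$. Suppose that $l=1$, or that regular inputs are dense for all networks in $\mathcal M$.

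Let $Y$ be the set obtained from this tail by the linearized steps of Appendix A. We claim that a member of $\mathcal P$ which belongs to this tail and vanishes at $\theta$ also vanishes on $Y$.

Let $\mathcal T$ be the set of $l$th tails of networks in $\mathcal M$ that attain $D$ on an open set, and take $\tau\in\mathcal T$. By (S$_{l-1}$), a dense subset of the points $h$ in that open set can be produced by regular inputs. For such $h$ and small $t$, the tail $\tau+tX_{h,\omega}(\tau)$ is again in $\mathcal T$. Indeed, its zero forms $z^D_{m,j}$ remain zero, and the others keep their signs on a smaller open set.

It follows that a polynomial vanishing on $\mathcal T$ vanishes at $\tau+X^D_\xi(\tau)$ for a Zariski dense set of $\xi=t\bar h$, and thus for all $\xi$. Its composition with any linearized step therefore also vanishes on $\mathcal T$. Iterating proves the claim.

Apply the claim with $l=1$ and the pattern of a regular input. Lemma 3(a) of Appendix A shows that $A^{D'}\ne0$ on $\mathcal M$ for *every* pattern $D'$. The same then holds for all tails, and regular inputs are dense. So the claim applies whenever (S$_{l-1}$) holds.

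*Step 2: large steps.* Let $\theta\in\mathcal M$ and $v\in G^\circ(\theta)$. We show that $\theta+tv\in\mathcal M$ for all but finitely many $t$.

The nonzero members of $\mathcal P$ stay nonzero outside a finite set of $t$. It remains to check that two rows of a hidden layer $l$ with $r_j=\rho r_k$, $\rho<0$, do not become positive multiples. Their minors vanish at $\theta+tX_{x,\omega}(\theta)$ for every regular $x$. Hence $\delta_{l,j}=\rho\delta_{l,k}$, or else $\bar h_{l-1}$ is parallel to $r_k$. Near $x$, the signal $\delta_l$ is constant and the direction of $\bar h_{l-1}$ is not. Therefore
$$\delta_{l,j}=\rho\,\delta_{l,k}\quad\text{at every regular input},\tag{3}$$
and the ratio $\rho$ is preserved along the line.

*Step 3: isolating a kink.* Assume (S$_{l-1}$) with $l\le L$. Let $\theta\in\mathcal M$, and let $k$ be a neuron of layer $l$ with row $r$. By Step 1 and Lemma 3(b), (c), the following hold for every pattern $D$ that the $l$th tail attains on an open set:

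- the weight part of $r$ is nonzero;
- $\delta^D_{l,k}\neq0$ for some $\omega$;
- no nonzero form $z^D_{m,j}$ with $l<m\le L$ is proportional to $r$.

Let $\Pi$ be the hyperplane $\{h:r\cdot\bar h=0\}$. Choose $h^*\in\Pi$ at which no form of the tail vanishes, other than multiples of $r$. Such points are dense in $\Pi$. In a small ball around $h^*$, the tail attains one pattern $D^+$ where $r\cdot\bar h>0$ and one pattern $D^-$ where $r\cdot\bar h<0$.

If a later hidden neuron vanishes at $h^*$, its forms on both sides are multiples of $r$, and hence zero. So $D^+$ and $D^-$ agree after layer $l$, and $g_l$ is constant in the ball. Choose $\omega$ with $g_{l,k}\ne0$.

Suppose another neuron $j$ of layer $l$ vanishes at $h^*$. By simplicity, $r_j=\rho r$ with $\rho<0$. Using (S$_{l-1}$), apply (3) on both sides of $\Pi$ to get
$$\alpha g_{l,j}=\rho g_{l,k},\qquad g_{l,j}=\rho\alpha g_{l,k}.$$
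This forces $g_{l,k}=0$, a contradiction. Thus only neuron $k$ switches in the ball, and the pattern on $\Pi$ itself is $D^-$.

*Step 4: moving one row.* By (S$_{l-1}$), we can arrange that along some path $h_{l-1}$ stays in the ball and visits both sides of $\Pi$. Let $O$ be the connected component of $\{x:h_{l-1}(x)\text{ lies in the ball}\}$ that contains this path.

The open set $\{x\in O:z_{l,k}>0\}$ is neither empty nor dense in $O$. Let $x^*\in O$ be a boundary point of its closure, and put $h=h_{l-1}(x^*)\in\Pi$. Then $x^*$ is a limit of regular inputs with tail pattern $D^+$, and also of regular inputs with tail pattern $D^-$.

The tail components of the two limiting gradients differ by $(1-\alpha)g_{l,k}\,e_k\bar h^T$ in layer $l$, and they agree in later layers. The projection of $G^\circ$ onto the tail is a closed subspace, so it contains this difference. By Step 2, we can replace $r$ by $r+t\bar h$ for all but finitely many $t$, leaving the rest of the tail unchanged.

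These increments are dense in $r^\perp$. We can therefore approximate any finite sequence of moves $r\mapsto r+w$ with $w\perp r$.

Such a move turns $r$ through an angle $\psi\in(-\pi/2,\pi/2)$ and multiplies its norm by $1/\cos\psi$. Many small turns achieve any rotation with a norm factor arbitrarily close to one. A turn followed by its reverse achieves any factor greater than one. Rows have at least two entries, so $r$ can be steered arbitrarily close to any longer vector. Treating the rows one at a time, we can steer $\Theta_l$ arbitrarily close to any matrix whose rows are longer than the current ones.

*Step 5: closing the induction.* To prove (S$_l$), perturb $u'$ so that $u'-u$ has no zero entry. For large $K$, steer $\Theta_l$ close to $[\,K(u'-u)e_1^T\ \ u\,]$. Then apply (S$_{l-1}$), with a sufficiently small tolerance, to the segment $[0,e_1/K]$, which $\sigma$ fixes pointwise.

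Finally, (S$_L$) and Step 2 allow us to add $t\omega\bar h^T$ to $\Theta_{L+1}$ for a dense set of $(t,h)$ and any $\omega$. So the output layer can be steered close to any matrix. Now steer layers $L+1,L,\dots,1$, in this order, to within $\varepsilon$ of $\Lambda_lU_l-C_l$. For each hidden layer, choose $\Lambda_l\ge\Lambda_0$ so large that each target row is longer than the current row, and exceeds the corresponding outgoing column in norm by at least $\varepsilon$. The resulting network lies in $\mathcal M\cap\mathcal C$ and has $Q\ge0$. ∎

### B. Irreducible networks

An irreducible network may contain neurons that compute proportional functions. We next show that training can separate them all.

**Proposition 3.** *If $\theta^0$ is irreducible and nonconstant, then $\mathcal R(\theta^0)$ contains a simple nonconstant network.*

*Proof.* Among the irreducible nonconstant points of $\mathcal R(\theta^0)$, choose $\theta^*$ so that $\mathcal F=\mathcal F(\theta^*)=(F_l)$ has the largest total dimension. Reductions below are taken with respect to $\mathcal F$. By Lemma 1, $\check\theta^*$ is simple.

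Let $\theta\in\theta^*+T(\mathcal F)$ be reachable, with $\check\theta$ simple. Then $\mathcal F(\theta)=\mathcal F$. Any chain compatible with $\theta$ contains $\mathcal F$, so by Proposition 1 it is also compatible with $\theta^*$. Hence $\theta$ is irreducible. We claim that
$$\delta_l\in F_l\quad\text{for all }l\text{ and }\omega,\text{ at every input }x\text{ regular for }\check\theta.\tag{4}$$

Suppose not, and take the first layer $l$ at which (4) fails. Put $\theta_t=\theta+tX_{x,\omega}(\theta)$ with $t\ne0$ small. For $m<l$, the space $F_m(\theta_t)$ is contained in $F_m$, and is equal to it by Remark 2. Therefore
$$F_l(\theta_t)=\operatorname{lat}\big(\Theta_l\bar J_{l-1}+t\,\delta_ly^T\big),\qquad y=(\check h_{l-1}(x),1).$$

Moving $x$ slightly changes the direction of $y$ and leaves the signals unchanged. So we may assume that $y$ is parallel to no nonzero row of $\Theta_l\bar J_{l-1}$. Since $\delta_l\notin F_l$, the perturbation either splits a class of Lemma 1 or turns a zero row into a new class. Thus $\dim F_l(\theta_t)>\dim F_l$. By Remark 2, no other dimension drops and $\theta_t$ is irreducible. It is also nonconstant, which contradicts maximality and proves (4).

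By (4) and Proposition 1, every sequence of regular steps from $\check\theta^*$ lifts to a sequence of steps from $\theta^*$. For $1\le l\le L$, the matrix
$$K_l=(I-J_lJ_l^T)\,W_{l+1}^TJ_{l+1}$$
is constant on $\theta^*+T(\mathcal F)$. The vector $\sigma'(z_l)$ is positive and constant on each class, so (4) gives $g_l\in F_l$. Equivalently, $K_l\check\delta_{l+1}=0$.

For $l=L$, the signal $\check\delta_{l+1}=\omega$ is arbitrary, so $K_L=0$. For $l<L$, take any positive vector $u\in\mathbb R^{d_{l+1}}$. Apply Proposition 2 to $\check\theta^*$ with $C=0$, $\Lambda_0=1$, small $\varepsilon$, and a positive $U$ in which every row of $U_{l+2}$ is $(u,1)$. In the resulting network all entries are positive, so $x=\mathbf 1$ is regular. For $\omega=\mathbf 1$, a positive multiple of $\check\delta_{l+1}$ is within $\varepsilon$ of $u$. Letting $\varepsilon\to0$ gives $K_lu=0$, and hence $K_l=0$.

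So $\theta^*$ is compatible with $\mathcal F$. Since $\theta^*$ is irreducible, $\mathcal F$ is full. ∎

## VII. Controlling the norms

For $\mu\in\mathbb R^H$, the *rescaling* $\theta^\mu$ multiplies each row $r_i$ by $e^{\mu_i}$ and each column $c_i$ by $e^{-\mu_i}$. It preserves the network function, the attained patterns and $\dim G$.

Let $S_i\theta=\partial_{\mu_i}\theta^\mu|_{\mu=0}=\frac12\nabla Q_i(\theta)$, and define
$$N(\theta)=\{v:\langle S_i\theta,v\rangle=0\text{ for all }i\}.$$
Since $\delta_l\wedge z_l=g_l\wedge h_l$, we always have $G(\theta)\subseteq N(\theta)$. The next lemma provides a large region where equality holds.

**Lemma 2.** *For every architecture there are $U,C,\varepsilon,\Lambda_0$, with all entries of $U$ nonzero, such that every $\theta$ in the set $\mathcal C$ of (2) has the same entrywise signs as $U$ and satisfies $G(\theta)=N(\theta)$.*

The proof is in Appendix B. We fix this set $\mathcal C$, which is open and convex.

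**Proposition 4.** *If $\theta^0\in\mathcal C$ and $Q(\theta^0)\ge0$, then $\mathcal R(\theta^0)=\mathbb R^P$.*

*Proof.* Let $\Omega$ be the open set of all rescalings of points of $\mathcal C$, so that $G=N$ on $\Omega$. Let $\mathcal A$ be the closure of $\mathcal R(\theta^0)$.

*Step 1: level sets.* If $\theta$ has no zero entry, the function $\mu\mapsto\frac12\|\theta^\mu\|^2$ has a positive definite Hessian and grows exponentially in every direction. Its gradient $\mu\mapsto Q(\theta^\mu)$ is therefore a diffeomorphism of $\mathbb R^H$, whose inverse depends smoothly on $\theta$.

It follows that each level set of $Q$ in $\Omega$ is a manifold with tangent space $N(\theta)$. Each is a continuous image of $\mathcal C$, and hence connected. By continuity of $N$,
$$\theta\in\mathcal A\cap\Omega\ \Longrightarrow\ \theta+N(\theta)\subseteq\mathcal A.\tag{5}$$
By (5) and the convergence of Euler's method, $\mathcal A\cap\Omega$ is invariant under every smooth flow tangent to the level sets. It is therefore a union of level sets:
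$$\mathcal A\cap\Omega=\{\theta\in\Omega:Q(\theta)\in\mathcal Q\}$$
for some closed set $\mathcal Q\subseteq\mathbb R^H$.

*Step 2: increasing the balances.* Let $\theta\in\mathcal A\cap\Omega$ with $Q(\theta)\ge0$, and fix a neuron $k$ of layer $l$. We construct $v\in N(\theta)$ with $Q(v)=e_k$.

Let $r_k(v)$ be a unit vector orthogonal to $r_k(\theta)$, and set all other rows of $v$ in layers $l,\dots,L+1$ to zero. Descending through the earlier layers, choose $r_i(v)$ so that
$$r_i(v)\cdot r_i(\theta)=c_i(v)\cdot c_i(\theta),\qquad\|r_i(v)\|=\|c_i(v)\|.\tag{6}$$
This is possible because $\|c_i(\theta)\|\le\|r_i(\theta)\|$ and rows have at least two entries.

Now $Q(\theta+tv)=Q(\theta)+t^2e_k$, and by (5) this lies in $\mathcal Q$ for small $t$. Since $\mathcal Q$ is closed, it contains every $q\ge Q(\theta^0)$.

*Step 3: arbitrary balances.* Fix $q\in\mathbb R^H$, and let $U'$ be the rescaling of $U$ with $Q(U')=0$. For large $B$, the point $BU-C$ lies in $\mathcal C$. Write its rescaling with balance $q$ as $B\theta_B$. Since $Q(\theta_B)=q/B^2$, we have $\theta_B\to U'$.

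We look for a point $B\zeta$ from which $B\theta_B$ is reached in one step, with
$$\zeta=B^{-1}(\theta^0)^{\mu+(\log B)\mathbf 1}.$$
The conditions are $\langle S_i\zeta,\theta_B-\zeta\rangle=0$ for all $i$.

The point $\zeta$ extends smoothly in $(\mu,1/B)$ to $1/B=0$. There its output layer is zero and its hidden rows are $e^{\mu_i}a_i$. Here $a_i=r_i(\theta^0)$ in the first layer, while in later layers $a_i$ keeps only the bias of $r_i(\theta^0)$. The limiting conditions are
$$e^{\mu_i}a_i\cdot\big(r_i(U')-e^{\mu_i}a_i\big)=0.$$
The signs of $\theta^0$ and $U'$ agree, so $a_i\cdot r_i(U')>0$ and each equation has a simple root. The implicit function theorem gives a bounded solution $\mu$ for all large $B$.

For this solution, $Q_i(B\zeta)=B^2(e^{2\mu_i}\|a_i\|^2+o(1))\to\infty$. By Step 2, $B\zeta\in\mathcal A$ for large $B$. By (5), $B\theta_B\in\mathcal A$, so $q\in\mathcal Q$. Thus $\Omega\subseteq\mathcal A$.

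*Step 4: exact reachability in $\Omega$.* Fix $\theta_1\in\Omega$. The set
$$Z=\{\theta\in\Omega:\langle S_i\theta,\theta_1-\theta\rangle=0\text{ for all }i\}$$
consists of points from which $\theta_1$ is reached in one step. Near $\theta_1$ it is a manifold, and its tangent space at $\theta_1$ is $N(\theta_1)$.

For each hidden neuron $k$, the space $N(\theta_1)$ contains a vector whose $k$th row is not parallel to $r_k(\theta_1)$. To see this, repeat the construction of Step 2, imposing only the first condition in (6). A generic $v\in N(\theta_1)$ has this property for all $k$. Following a curve in $Z$ tangent to $v$, we find $\theta_2\in Z$ such that $r_k(\theta_2)$ and $r_k(\theta_1)$ are linearly independent for every $k$.

A relation $\sum_i\lambda_iS_i\theta_1=\sum_i\lambda_i'S_i\theta_2$ must then be trivial, as one sees from the first layer containing a nonzero coefficient. Hence $N(\theta_1)+N(\theta_2)=\mathbb R^P$, so $\theta_2+N(\theta_2)$ meets $Z$ transversally at $\theta_1$. Consequently $\theta+N(\theta)$ meets $Z$ for every $\theta$ near $\theta_2$. By Step 3, some such $\theta$ is reachable, and two further steps lead to $\theta_1$.

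*Step 5: arbitrary targets.* Given $\theta'\in\mathbb R^P$, let $\theta_1$ be a rescaling of $\theta^0$ closest to $\theta'$. It exists by the growth noted in Step 1. First-order optimality gives $\theta'-\theta_1\in N(\theta_1)=G(\theta_1)$. Since $\theta_1\in\Omega$ is reachable, so is $\theta'$. ∎

**Proof of Theorem 1.** Let $\check\theta$ be the reduction of $\theta$ with respect to $\mathcal V(\theta)$. It is nonconstant, so all its widths are positive. It is also irreducible, because the matrices $J_l$ map any chain compatible with $\check\theta$ to a chain compatible with $\theta$.

By Proposition 3, a simple nonconstant network is reachable from $\check\theta$. From there, Proposition 2 leads to a point of $\mathcal C$ with $Q\ge0$. By Proposition 4, every parameter of the reduced architecture is then reachable. Part 4 of Proposition 1 completes the proof. ∎

## VIII. Examples

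**Example 1.** Take widths $(1,2,2,1)$, zero biases, and
$$W_1=\begin{bmatrix}1\\2\end{bmatrix},\qquad W_2=\begin{bmatrix}3&1\\-1&3\end{bmatrix},\qquad W_3=\begin{bmatrix}1&1\end{bmatrix}.$$
The only partition of the layers with constant block row sums is the partition into singletons, so the cloning criterion of [3] detects no constraint. Nevertheless,
$$W_2\begin{bmatrix}1\\2\end{bmatrix}=5\begin{bmatrix}1\\1\end{bmatrix},\qquad W_2^T\begin{bmatrix}1\\1\end{bmatrix}=2\begin{bmatrix}1\\2\end{bmatrix}.$$
Algorithm 1 returns $V_1=\operatorname{span}\{(1,2)\}$ and $V_2=\operatorname{span}\{(1,1)\}$. The reachable set is a six-dimensional affine subspace of $\mathbb R^{13}$, and the network can only ever compute monotone functions.

If $W_3$ is replaced by $[\,1\ \ 2\,]$, the hidden neurons compute the same functions as before. However, the chain becomes full, and all of $\mathbb R^{13}$ is reachable.

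**Example 2.** The hypothesis of Theorem 1 cannot be dropped. Take widths $(1,1,1,1)$ with $\Theta_1=0$, $W_2=0$ and $b_2=W_3=1$. The space $T(\mathcal V(\theta))$ consists of all changes to $(b_2,W_3,b_3)$. Every step has the form
$$\Delta b_2=t\,\sigma'(b_2)W_3,\qquad\Delta W_3=t\,\sigma'(b_2)b_2,\qquad \Delta b_3=t,$$
so the additional constraint $b_2=W_3$ is preserved.

## IX. Conclusions and future work

We have shown that the reachable set of gradient descent from a nonconstant leaky ReLU network is an affine space, computed by closing the initial weights under linear and lattice operations. Neither the balance laws of gradient flow nor the topological barriers they create restrict this set.

The theorem concerns what is possible when the data are unrestricted. Our construction uses large labels and gives no bound on the number of steps, so quantitative versions remain open. So does the case $\alpha=0$. Proposition 1 still holds for the plain ReLU, but neurons can become permanently inactive, and Section VI relies on the invertibility of $\sigma$. A complete answer for that case must combine the present equations with inequalities describing the dead neurons.

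## Appendix A: A result on linearized networks

Fix a pattern $D$ and a vector $\omega$. We omit the superscript $D$ on forms and signals. Extend the linearized network to inputs $\xi=(x,\xi_0)\in\mathbb R^{n_0+1}$ by
$$\hat h_0=\xi,\qquad z_l=\Theta_l\hat h_{l-1},\qquad h_l=D_lz_l,\qquad \hat h_l=(h_l,\xi_0).$$
A *linearized step* is the polynomial map $\theta\mapsto\theta+X^D_\xi(\theta)$, where $X^D_\xi=(\delta_l\hat h_{l-1}^T)_l$ is linear in $\xi$.

Let $Y$ be the set obtained from a parameter $\theta^0$ by finitely many linearized steps. A polynomial, or a tuple of polynomials, is *null* if it vanishes on $Y$.

The set $Y$ is an increasing union of polynomial images of vector spaces, so a product of non-null polynomials is non-null. A property holds *generically* if it holds wherever some non-null polynomial is nonzero on $Y$. A polynomial identity that holds generically thus holds on all of $Y$.

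**Lemma 3.** *Suppose $\omega^TA^D(\theta^0)\neq0$. Let $k$ be a first-layer neuron whose row $r$ is nonzero at $\theta^0$.*

*(a) For every pattern $D'$, the matrix $A^{D'}$ is not null.*

*(b) Neither $\delta_{1,k}$ nor the weight part of $r$ is null.*

*(c) If $2\le m\le L$ and the form $z_{m,j}$ is nonzero at $\theta^0$, then the $2\times2$ minors of the pair $(z_{m,j},r)$ are not all null.*

*Proof.* (a) Choose $x$ so that $a(W)=\omega^TA^Dx$ is nonzero at $\theta^0$. The step with $\xi=(tx,0)$ acts on the tuple of weights as $W\mapsto W+t\nabla a(W)$. Let $\mathcal K$ be the closure of the set of positive multiples of weights reachable by such steps. Since $a$ is homogeneous of degree $L+1$, the cone $\mathcal K$ is invariant under these steps.

Let $W$ maximize $a^2$ on the unit sphere of $\mathcal K$. Then $a(W)\ne0$. The derivative of $a^2/\|W\|^{2L+2}$ along $\nabla a$ vanishes at $W$, and by Euler's identity this says that $\|\nabla a\|^2=\langle W,\nabla a\rangle^2$. Hence $W=\lambda\nabla a(W)$ for some $\lambda\ne0$.

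This is the aligned rank-one form familiar from [19]. At $\xi=(x,0)$, with $h_0=x$, it reads
$$W_l=\lambda\,\delta_lh_{l-1}^T,\qquad z_l=\lambda\|h_{l-1}\|^2\delta_l.$$
No $z_l$ is zero, because $a(W)\ne0$. Thus $h_l^TD_l'\delta_l$ is a nonzero multiple of $z_l^TD_lD_l'z_l>0$, and
$$\omega^TA^{D'}x=\lambda^{L+1}\|\omega\|^2\|x\|^2\prod_{l=1}^Lh_l^TD_l'\delta_l\ne0.$$
The left side is a homogeneous polynomial in the weights that does not vanish on $\mathcal K$, so it is not null. For the same reason, none of the linear forms
$$\kappa_l(\xi)=z_l(\xi)^TD_l^2\delta_l,\qquad 1\le l\le L,$$
is null.

(b) Take a generic $\theta\in Y$, and take $\xi$ in the dense set where all $\kappa_l(\xi)\neq0$. Put $\theta_t=\theta+tX^D_\xi(\theta)\in Y$. Backward induction gives, as $t\to\infty$,
$$\delta_l(\theta_t)=t^{L+1-l}\Big(\|\omega\|^2\kappa_{l+1}\cdots\kappa_L\,D_l^2z_l(\xi)+O(1/t)\Big),\tag{7}$$
where the right side is evaluated at $\theta$. So if $\delta_{l,j}$ is null, then the form $z_{l,j}$ is null. In particular, $\delta_{1,k}$ is not null. Since $r(\theta_t)=r+t\delta_{1,k}\xi$, neither is the weight part of $r$.

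(c) Suppose all the minors are null. By the argument in (b), we may take a generic $\theta$ at which $r$, $\delta_{1,k}$ and $\delta_{m,j}$ are nonzero. Regard $r$ as a column vector, and set
$$\Delta=D_1^2,\qquad M=\Theta_1-\frac{\delta_1r^T}{\delta_{1,k}},\qquad\Sigma_p=\Theta_1^T\Delta^pM.$$
Let $\xi$ and $\theta_t$ be as in (b), and let $y\perp\xi$. For large $t$, define
$$y_t=y-\frac{r\cdot y}{r(\theta_t)\cdot\xi}\,\xi.$$
Then $y_t\to y$ and $r(\theta_t)\cdot y_t=0$. It follows that $\Theta_1(\theta_t)y_t=My_t$.

Propagating $y_t$ forward through $\theta_t$ gives
$$z_m(\theta_t;y_t)=t^{m-1}\Big(\kappa_2\cdots\kappa_{m-1}\,\big(\xi^T\Sigma_1y+\xi_0y_0\big)\,\delta_m+o(1)\Big),$$
where $y_0$ denotes the last entry of $y$. The $j$th entry of the left side is zero, because $z_{m,j}(\theta_t)$ is a multiple of $r(\theta_t)$. Hence $\xi^T\Sigma_1y+\xi_0y_0=0$. By continuity, this holds for all orthogonal pairs $\xi,y$. Writing $e=(0,\dots,0,1)$, we conclude that, generically,
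$$\Sigma_1+ee^T\text{ is a multiple of the identity.}\tag{8}$$

Next we show that if $\Sigma_p$ is generically symmetric, then $\Sigma_{p+1}$ is generically a multiple of the identity. Symmetry of $\Sigma_p$ means that $\Theta_1^T\Delta^p\delta_1$ and $r$ are linearly dependent. This is a polynomial condition, so it holds on all of $Y$. At $\theta_t$ it gives
$$\delta_1(\theta_t)^T\Delta^pMy_t=0.$$
By (7), the leading term yields $\xi^T\Sigma_{p+1}y=0$ for $y\perp\xi$, as required.

By (8), $\Sigma_1$ is generically symmetric. Hence $\Sigma_2$ and $\Sigma_3$ are generically multiples of the identity. The diagonal entries of $\Delta$ lie in $\{1,\alpha^2\}$, so
$$\alpha^2\Sigma_1=(1+\alpha^2)\Sigma_2-\Sigma_3.$$
Thus $\Sigma_1$ is a multiple of the identity too. This contradicts (8), since $n_0+1\ge2$. ∎

## Appendix B: Proof of Lemma 2

*Construction.* For a hidden layer $l$ of width $n$, put $\nu_l=(1,2,\dots,n)$ and consider the functions
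$$\varphi(s)=w\cdot\sigma(s\mathbf 1-\nu_l)+\beta,\qquad (w,\beta)\in\mathbb R^{n+1}.$$
These are exactly the continuous piecewise linear functions with breakpoints in $\{1,\dots,n\}$ whose leftmost slope is $\alpha$ times their rightmost slope. The parametrization is injective.

Let $\varphi_l$ be the one with $\varphi_l(j)=(-1)^j$ for $j=1,\dots,n+1$. Its slope jumps at every breakpoint, so every entry of its vector $w_l$ is nonzero. Its rightmost slope is $\mathbf 1\cdot w_l\ne0$. Adding a constant smaller than $1/2$ in absolute value if necessary, we may assume $\beta_l\ne0$.

The function $\varphi_l$ changes sign at a point $t_j\in(j,j+1)$ for each $j=1,\dots,n$. A function in our family that vanishes at all the $t_j$ is determined by its value at $1$. Therefore the $n$ vectors
$$\big(\sigma(t_j\mathbf 1-\nu_l),1\big),\qquad j=1,\dots,n,\tag{9}$$
are linearly independent. Together with the corresponding vector at $s=1$, they span $\mathbb R^{n+1}$.

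Set $u_1=\mathbf 1$, $u_{l+1}=(w_l,\beta_l)$ and $U_l=\mathbf 1u_l^T$. Set $C_l=[\,0\ \ \nu_l\,]$ for $l\le L$ and $C_{L+1}=0$. We take $\varepsilon$ small and $\Lambda_0$ large, and all constants below depend only on $\alpha$ and the widths. The assertion about signs is immediate.

For $\theta\in\mathcal C$ and $l\le L$ we have
$$z_l=s_l\mathbf 1-\nu_l+E_l\bar h_{l-1},\qquad s_l:=\Lambda_l\,u_l\cdot\bar h_{l-1}.\tag{10}$$

*Each neuron has enough kinks.* We claim that for each $l\le L$ there is a segment of inputs on which $h_{l-1}=O(1)$ and $s_l$ runs through $[0,n_l+1]$ without leaving it. This is clear for $l=1$.

On such a segment, (10) gives
$$h_l=\sigma(s_l\mathbf 1-\nu_l)+O(\varepsilon),\qquad u_{l+1}\cdot\bar h_l=\varphi_l(s_l)+O(\varepsilon).\tag{11}$$
If $l<L$, the intermediate value theorem then provides, for each $j$, a subsegment on which $s_l$ is close to $t_j$ and $s_{l+1}$ runs through $[0,n_{l+1}+1]$. This proves the claim.

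On each segment for layer $l$, every neuron $k$ of that layer has a *crossing*: a zero of $z_{l,k}$ that is a limit of points with $z_{l,k}>0$. At a crossing, $s_l=k+O(\varepsilon)$.

For $l\ge2$ we obtain $n_{l-1}$ crossings of neuron $k$ at which the vectors $\bar h_{l-1}$ are close to those in (9) for layer $l-1$. These vectors are independent, so they span $r_k^\perp$. For $l=1$, we also count as crossings the nearby points of the hyperplane $z_{1,k}=0$, and the same conclusion holds.

*The kinks are isolated and reach the output.* At a crossing of neuron $k$ in layer $l$, the other neurons of that layer are nonzero by (10). Since $\varphi_l(k)\neq0$, equation (11) gives
$$|u_{l+1}\cdot\bar h_l|\ge\gamma\|\bar h_l\|\tag{12}$$
for a constant $\gamma>0$.

Suppose (12) holds with $l<L$. Then $|s_{l+1}|\ge\gamma\Lambda_0$, and by (10) the vector $z_{l+1}/s_{l+1}$ is close to $\mathbf 1$. So the neurons of layer $l+1$ are nonzero and share one sign, and $\bar h_{l+1}$ is nearly parallel to $(\mathbf 1,0)$. Because $\mathbf 1\cdot w_{l+1}\ne0$, inequality (12) holds in the next layer as well, provided $\gamma$ was chosen small enough.

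Hence, near a crossing, all later pattern matrices are constant and scalar. Also $W_m/\Lambda_m=\mathbf 1w_{m-1}^T+O(\varepsilon)$ for $m\ge2$. For $\omega=e_1$, it follows that $g_l$ is a nonzero multiple of $w_l+O(\varepsilon)$. In particular, $g_{l,k}\ne0$.

*Conclusion.* Let $v\perp G(\theta)$, and suppose that $v$ vanishes in the layers before $l$, where $l\le L$. At a crossing of neuron $k$ in layer $l$, the function $x\mapsto\langle v,X_{x,e_1}(\theta)\rangle$ jumps by
$$(1-\alpha)\,g_{l,k}\;r_k(v)\cdot\bar h_{l-1}.$$
This jump is zero at every crossing, so $r_k(v)$ is a multiple of $r_k(\theta)$. Subtracting multiples of the vectors $S_k\theta\in G(\theta)^\perp$, we can make $v$ vanish in layer $l$ as well.

After doing this for $l=1,\dots,L$, only the output layer of $v$ remains, and it annihilates every $\bar h_L(x)$. These vectors span $\mathbb R^{n_L+1}$, by (11) and the statement following (9). So the output layer vanishes too. Thus $G(\theta)^\perp$ is spanned by the vectors $S_i\theta$, which means that $G(\theta)=N(\theta)$. ∎
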